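# Universal learning in reactive environments: The price of polynomial dependence on complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with $A$ actions competes with countably many experts that read the history. Each expert is judged by its hypothetical cost, which is the cost it guarantees after being followed for $m$ rounds. Poland (2008) obtained regret of order $T^{4/5}$ plus a term exponential in the expert's complexity $k$, and asked when such terms can be avoided. We show that for the class of all programs, and all fixed $A\ge2$ and $m\ge1$, the best expected regret compatible with an additive term polynomial in $k$ is $\Theta(T/\ln T)$.

For experts that guarantee a constant cost level $v$, we find the exact constant. With an additive term $O(k^p)$, $p>1$, the optimal regret relative to this level is $\big((1-v)\frac{p}{p-1}\kappa+o(1)\big)T/\ln T$. Here $\kappa=\ln(\lambda_1\cdots\lambda_m)$, and $\lambda_r$ is the growth rate of $A$-ary words without $r$ consecutive zeros. The constant $\kappa$ vanishes only for $A=2$, $m=1$. In that case constant levels admit regret $O(T^{9/10}+k^2)$, and our $T/\ln T$ lower bound uses side observations and hypothetical costs that vary in time.

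*Keywords:* Reactive environments; Countable expert class; Universal learning; Lower bounds; Run-length constraints

## 1. Introduction

Regret bounds for a countable expert class depend on the horizon $T$ and on the prior weight $w^i$ of the reference expert. If the experts are the programs on a universal Turing machine, the complexity $k^i=-\ln w^i$ is proportional to the program length. A bound polynomial in $k^i$ is informative for programs of reasonable size. A bound containing a power of $1/w^i$ is informative only after exponentially many rounds.

In a reactive environment, an expert may have to be followed for $m$ rounds before its advice pays off. Poland [14] calls the cost from then on the expert's *hypothetical* cost, and writes $t_0$ for $m$. His Theorem 17 bounds the regret relative to this cost by

$$O\big(T^{4/5}(k^i+m)+(w^i)^{-12.5}\big). \tag{1}$$

In his Section 1.5, he identifies the powers of $1/w^i$ as the main weakness of his bounds and asks for special cases without them.

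The natural candidate is a small action set. The usual lower bound for bandits needs as many actions as experts. If $N$ experts share $A$ actions and $m=0$, the algorithm Exp4 has regret $O(\sqrt{TA\ln N})$ [2]. We determine what remains of this advantage when $m\ge1$.

### 1.1. Results of this work

Let $c_{1:T}$ be the learner's cumulative cost. Let $h^i_t$ be the largest mean cost possible in round $t$ if expert $i$ is followed in rounds $t-m,\dots,t$. The expert *secures level $v$ after $m$ steps* if $h_t^i\le v$ for all $t$. Section 2.2 gives the formal definitions.

For $r\ge1$, define $\lambda_r>0$ and $\kappa=\kappa(A,m)$ by

$$(A-1)\sum_{j=1}^r\lambda_r^{-j}=1,\qquad \kappa=\sum_{r=1}^m\ln\lambda_r. \tag{2}$$

For example, $\kappa(3,1)=\ln2$, and $\kappa(2,2)$ is the logarithm of the golden ratio. We have $\kappa>0$ unless $(A,m)=(2,1)$.

All asymptotic terms in the following theorems refer to $T\to\infty$. They depend only on $A$, $m$, $p$ and, in the lower bounds, the universal machine.

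**Theorem 1.** *Consider the universal class. Let $A\ge2$, $m\ge1$, $(A,m)\neq(2,1)$, $v\in[0,1)$ and $p>1$. For every learner and every sufficiently large $T$, each of the following holds for some deterministic environment and some expert $i$ with $h_t^i=v$ for all $t$:*

$$\text{(i)}\quad k^i\le(1+o(1))\ln T\quad\text{and}\quad \mathbf Ec_{1:T}-vT\ge\big((1-v)\kappa-o(1)\big)\frac T{\ln T},$$

$$\text{(ii)}\quad (k^i)^p=o\Big(\frac T{\ln T}\Big)\quad\text{and}\quad \mathbf Ec_{1:T}-vT\ge\Big((1-v)\frac{p\,\kappa}{p-1}-o(1)\Big)\frac T{\ln T}.$$

*This remains true if the learner knows $m$, $v$ and $T$, and sees the costs of all actions after each round.*

By (i), a regret bound $O\big(T^a(w^i)^{-b}+(w^i)^{-\alpha}\big)$ with $b,\alpha\ge0$ requires $a+b\ge1$ or $\alpha\ge1$. In particular, no bound $T^{a}\operatorname{poly}(k^i)$ with $a<1$ is possible. The next result shows that both constants in Theorem 1 are optimal; for (i), let $p$ be large.

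**Theorem 2.** *For every countable class with a prior, every $A\ge2$ and every $p>1$, there is a deterministic learner using bandit feedback with the following property. In any environment, possibly randomized, if expert $i$ secures level $v$ after $m\ge1$ steps, then*

$$\mathbf Ec_{1:T}-vT\le\Big((1-v)\frac{p\,\kappa}{p-1}+o(1)\Big)\frac T{\ln T}+2(k^i)^p .$$

*The learner knows none of $i$, $m$, $v$ and $T$.*

For hypothetical costs that vary in time, standard tools give the same order with a larger constant.

**Theorem 3.** *For every countable class with a prior, every $A\ge2$ and every $p>1$, there is a randomized learner using bandit feedback such that, for all environments, experts $i$ and $m\ge1$,*

$$\mathbf Ec_{1:T}-h^i_{1:T}\le\Big(\frac{p\,m\ln A}{p-1}+o(1)\Big)\frac T{\ln T}+2(k^i)^p .$$

We will see that $0<m\ln A-\kappa\le2/(A-1)$ for every $m$. It remains to treat the case $\kappa=0$, where the two benchmarks lead to different orders.

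**Theorem 4.** *Let $A=2$ and $m=1$.*

*(i) For every countable class with a prior, some learner achieves $\mathbf Ec_{1:T}-vT\le O(T^{9/10})+2(k^i)^2$ whenever expert $i$ secures level $v$.*

*(ii) For the universal class, every learner and every sufficiently large $T$, there are a deterministic environment with side observations and an expert $i$ such that $k^i\le(1+o(1))\ln T$ and, under bandit feedback,*

$$\mathbf Ec_{1:T}-h^i_{1:T}\ge\Big(\frac{\ln2}{9}-o(1)\Big)\frac T{\ln T}.$$

### 1.2. Motivation

A small example shows why the assumption of quick recovery helps so little. Take three actions. The environment hides a code of length $n$ over $\{1,2\}$, and the action $0$ clears the current input. Clearing an input or completing a wrong one is costly. The reference expert enters the code, and after a wrong letter it advises clearing. It therefore recovers in one step from any state. A learner that does not know the code, however, pays about once every $n$ rounds, for about $2^n$ attempts. With $n\approx\log_2T$, its regret is of order $T/\ln T$.

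For larger $m$, the clearing signal becomes a run of $m$ zeros. The code may then contain zeros too, which makes it harder to guess. But each zero just entered makes clearing cheaper. The best compromise allows long runs early in the code and shorter ones later, and this produces the sum in (2). A single tree of words describes both this environment and the optimal learner.

### 1.3. Related work

Expert advice in reactive environments goes back to de Farias and Megiddo [4]. Countable and universal classes were treated in [15,14], which are the closest predecessors of this work. Following one expert for a block of rounds is also the method of Arora, Dekel and Tewari [1] for adversaries with bounded memory. The corresponding lower bound of Dekel, Ding, Koren and Peres [3], recently made tight for switching costs by Gan [7], is of order $T^{2/3}$ up to logarithms when the number of actions is fixed.

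Combination locks are a standard source of lower bounds in reinforcement learning. With episodes of length $H$ and $N$ policies, they force about $\min\{A^H,N\}$ episodes; see Krishnamurthy, Agarwal and Langford [12], and Jia et al. [9]. In the usual lock, a mistake cannot be repaired before the episode ends, so the recovery time grows with the lock. Here it stays fixed.

Feige, Koren and Tennenholtz [5] prove a lower bound of order $T/\log^{3/2}T$ for competing with stateful policies. Their learner loses track of what the policies would advise, and the difficulty disappears under full observation. In our setting the advice is always available, and Theorem 1 holds under full observation.

We use several known tools. The numbers $\lambda_r$ are classical in run-length constrained coding [10]. Our learner uses exponential weights [13] and charges only the experts responsible for a round, as is done for specialists [6]. Theorem 3 combines Exp4 [2] with importance weighting of whole trajectories [11], and we claim no new technique for it.

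### 1.4. Discussion

The hard expert in Theorems 1 and 4(ii) depends on $T$. This is necessary, since (1) eventually beats $T/\ln T$ for each fixed expert. Our bounds describe the exponentially long period before that happens.

The upper bounds concern regret only. Our learners consult exponentially many experts per round. We have not determined the exact constant for hypothetical costs that vary in time, and we have not optimized the exponent $9/10$.

## 2. The lower bound

### 2.1. Notation

The actions are $0,\dots,A-1$, and they also serve as letters. For a word $u$, let $|u|$ be its length and $z(u)$ the number of zeros at its end. Superscripts refer to experts, and a subscript $1{:}T$ denotes a sum over time. The prior satisfies $w^i>0$ and $\sum_iw^i\le1$, so at most $e^K$ experts have complexity at most $K$.

### 2.2. The game

```
Environment shows an initial observation o_0
For t = 1, 2, 3, ...
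    Every expert advises an action, as a function of the history x_{<t}
    Learner sees the advice and plays an action a_t
    Learner incurs and sees a cost c_t in [0,1], and sees an observation o_t
```

The history $x_{<t}$ lists all earlier actions, costs and observations. An environment is a sequence of measurable maps $(c_t,o_t)=F_t(x_{<t},a_t,U_t)$. The random seeds $U_t$ are independent of each other and of the learner's randomness. A deterministic environment ignores them. The observations may be empty, so the learner can rely only on bandit feedback.

Expert $i$ is *followed* in round $t$ if $a_t$ equals its advice.

**Definition 5.** The *hypothetical cost* $h^i_t$ after $m$ steps is the supremum of $\mathbf E(c_t\mid x_{<t},a_t)$ over all pairs $(x_{<t},a_t)$ that can arise in the environment and in which $i$ is followed in rounds $\max\{1,t-m\},\dots,t$.

This is the notion of [14, Definition 15], evaluated in each round for the worst start state. Any other choice of start state can only increase the regret, so our lower bounds apply to it as well.

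The *universal class* consists of the programs of a universal prefix machine, run on the history, with weights $2^{-\text{length}}$. A program without a valid output advises $0$. We use only the following coding property. Suppose a family of $N$ experts is computable uniformly from some integer parameters and an index in $\{1,\dots,N\}$, with $N$ computable from the parameters. Then each member has complexity at most $\ln N$ plus a term logarithmic in the parameters.

### 2.3. The tree

Fix integers $m,n\ge1$. Call a word $u$ *terminal* if

$$z(u)+\lfloor |u|/n\rfloor\ge m. \tag{3}$$

A word is an *inner node* if none of its prefixes, including itself, is terminal. It is a *leaf* if it is terminal and none of its proper prefixes is.

These words form a tree whose root is the empty word. Every inner node has $A$ children. Every node satisfies $|u|\le mn$ and $z(u)\le m$. Let $D=D_{m,n}$ be the number of leaves, and $D(u)$ the number of leaves with prefix $u$.

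**Lemma 6.** *We have*

$$e^{\kappa(n-1)}\le D\le mnA^{m^2+1}e^{\kappa n}\qquad\text{and}\qquad0<m\ln A-\kappa\le\frac2{A-1}.$$

*For $A=2$ and $m=1$, we have $D=n+1$.*

**Proof.** By (2), $A-1=\lambda_1<\lambda_2<\dots<A$. Let $W_r(l)$ count the words of length $l$ without $r$ consecutive zeros. Then $W_r(l)=A^l$ for $l<r$. For $l\ge r$, the position of the first nonzero letter gives $W_r(l)=(A-1)\sum_{j=1}^rW_r(l-j)$. By induction,

$$\lambda_r^l\le W_r(l)\le A^r\lambda_r^l .$$

For $j=0,\dots,m-1$, call positions $jn+1,\dots,(j+1)n$ *segment $j$*. By (3), segment $j$ of an inner node does not contain $m-j$ consecutive zeros. So there are at most $A^{m^2}e^{\kappa n}$ inner nodes of each of the lengths $0,\dots,mn-1$. Every leaf is a child of one of them, which gives the upper bound on $D$.

Conversely, fill each segment $j$ with $n-1$ letters that avoid $m-j$ consecutive zeros, followed by the letter $1$. No proper prefix of the resulting word is terminal, so it is a leaf. There are at least $\prod_r\lambda_r^{n-1}$ such words.

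Multiplying the equation in (2) by $\lambda_r-1$ gives $A-\lambda_r=(A-1)\lambda_r^{-r}$. Hence $\ln(A/\lambda_r)\le(A-\lambda_r)/\lambda_r\le\lambda_r^{-r}$. Also $\lambda_2(\lambda_2-1)=(A-2)\lambda_2+A-1\ge A-1$. Therefore

$$m\ln A-\kappa\le\frac1{\lambda_1}+\sum_{r\ge2}\lambda_2^{-r}\le\frac2{A-1}.$$

For $A=2$ and $m=1$, the leaves are $1^n$ and the words $1^j0$ with $0\le j<n$. □

### 2.4. The locks and their analysis

A *secret* is a tuple $s=(s_1,\dots,s_M)$ of leaves. It defines the following deterministic environment.

```
Environment Locks(s)
Start with j := 1 and u := empty word
In each round with j <= M, on action a:
    Set u := ua
    Charge 0 if u is an inner node or u = s_j, and charge 1 otherwise
    If u = s_j,          set j := j + 1 and u := empty word   (success)
    Else if z(u) = m,    set u := empty word                  (failure)
Once j = M + 1, all actions cost 0
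```

An *attempt* is the sequence of rounds from an empty word to the next success or failure. The expert $i_s$ computes $(j,u)$ from the past actions. If $j\le M$ and $u$ is a proper prefix of $s_j$, it advises the next letter of $s_j$. Otherwise it advises $0$.

**Lemma 7.** *In Locks$(s)$, the expert $i_s$ has hypothetical cost $0$ after $m$ steps in every round.*

**Proof.** Suppose $i_s$ is followed in rounds $\max\{1,t-m\},\dots,t$, but $c_t=1$. Then the word formed in round $t$ is not a prefix of $s_j$. Let $t'$ be the first round of this attempt in which the word was not a prefix of $s_j$. The expert was not followed in round $t'$, so $t'<t-m$.

Rounds $t-m,\dots,t-1$ thus belong to the same attempt and come after $t'$. In all of them the expert advised $0$ and was followed. Hence the attempt ended before round $t$, a contradiction. □

**Lemma 8.** *If fewer than $M$ successes occur in the first $T$ rounds, then $c_{1:T}\ge(T-Mmn)/(n+1)$.*

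**Proof.** Consider a failed attempt with final word $u$. Let $u'$ be the longest prefix of $u$ that is an inner node, and let $f=|u|-|u'|$. The attempt costs exactly $f$. Since $u'$ is not terminal,

$$m=z(u)\le z(u')+f\le m-1-\lfloor|u'|/n\rfloor+f .$$

So $f>|u'|/n$, and the length of the attempt is at most $n+1$ times its cost.

There are at most $M-1$ successful attempts, each of length at most $mn$. An unfinished attempt has at most $mn$ rounds of cost $0$. Altogether, $T\le Mmn+(n+1)c_{1:T}$. □

**Lemma 9.** *Let $s$ be uniform among the $D^M$ secrets, where $M\le T$. For any learner, even one that sees the costs of all actions after each round, the probability of $M$ successes within $T$ rounds is at most $\big(eAT/(MD)\big)^M$.*

**Proof.** Fix the learner's randomness, and consider a secret for which all $M$ successes occur by time $T$. Let $t_j$ be the first round that starts in a state $(j,u)$ with $u$ the parent of $s_j$. Let $b_j$ be the last letter of $s_j$. Then $t_1<\dots<t_M\le T$.

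The pairs $(t_j,b_j)$ determine $s$, because they allow us to replay the game. While lock $j$ is current and $t<t_j$, neither the costs of the $A$ actions nor the change of state depends on the secret. In round $t_j$ we read off $s_j=ub_j$, and can then continue until lock $j+1$ becomes current. So there are at most $\binom TMA^M\le(eAT/M)^M$ such secrets. □

**Proof of Theorem 1.** Let $M=1$ for (i), and $M=\lceil T^{1/p}/\ln^2T\rceil$ for (ii). Put

$$n=1+\Big\lceil\frac1\kappa\ln\frac{eAT\ln T}{M}\Big\rceil .$$

Lemma 6 gives $eAT/(MD)\le1/\ln T$. Moreover $Mmn=o(T)$. By Lemmas 8 and 9, some secret $s$ satisfies

$$\mathbf Ec_{1:T}\ge\Big(1-\frac1{\ln T}\Big)\frac{T-Mmn}{n+1}=(\kappa-o(1))\frac{T}{\ln(T/M)}.$$

Here $\ln(T/M)$ equals $\ln T$ in case (i), and $(1-1/p+o(1))\ln T$ in case (ii).

The expert $i_s$ has complexity at most $M\ln D+O(\ln(nM))$. By Lemma 6, this is at most $\ln T+O(\ln\ln T)$ in case (i). In case (ii) it is $O(T^{1/p}/\ln T)$, whose $p$th power is $o(T/\ln T)$.

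Finally, replace each cost $c$ by $v+(1-v)c$. Lemma 9 is unaffected, the regret is multiplied by $1-v$, and Lemma 7 gives hypothetical cost exactly $v$. □

## 3. A matching learner

### 3.1. The algorithm *Relay*

The learner follows a set $S$ of experts that have agreed with its recent actions. This set shrinks over time and must be replaced before its weight becomes too small. The learner therefore keeps a heavy reserve $R$. It records the letter $0$ whenever its action agrees with the weighted plurality of $R$. After $z$ such rounds, handing over to the reserve requires only $m-z$ rounds of recovery. Condition (3) says when this price is small enough for the time elapsed.

The inputs are a nonempty set $\mathcal E$ of at most $e^K$ experts, integers $m,n\ge1$, a target level $\hat v\in[0,1]$, and $\varepsilon\in(0,1]$. Put

$$\delta=\frac1{e^2A^mD},\qquad\eta=\frac{\varepsilon}{mn}.$$

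For $X\subseteq\mathcal E$, let $X_a$ be the set of its members that currently advise $a$, and let $q(X)=\sum_{j\in X}q^j$. Write $[a-b]$ for the letter $(a-b)\bmod A$.

```
Algorithm Relay
Set q := uniform distribution on E, and S := E
Repeat (each repetition is called a leg)
    Set u := empty word, R := E, and Y^j := 0 for all j
    While u is not a leaf
        Choose b maximizing q(R_b)
        Play an action a maximizing q(S_a) / D(u[a-b]), and observe c_t
        Set u := u[a-b] and S := S_a
        Set R := R_b if a = b, and R := E otherwise
        If the round is certified:
            add (c_t - v̂) δ / q(S) to Y^j for every j in S
    Multiply each q^j by exp(-η Y^j) and normalize
    Set S := R
```

A round is *certified* if every member of the updated set $S$ has been followed in this round and in the $m$ preceding rounds of the run. This does not depend on the cost of the round. Let $y^j_t$ be the amount added to $Y^j$ in round $t$, which may be zero.

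### 3.2. Analysis

A run may start after any history. In the next two lemmas, rounds are counted from its start.

**Lemma 10.** *Throughout a run, $q(S)\ge\delta$ and $\eta|Y^j|\le1$ for all $j$. Among the first $t$ rounds, at most $m+t/n$ are not certified.*

**Proof.** We show by induction that each leg starts with $q(S)\ge e^{-2}A^{-m}=\delta D$. This is clear for the first leg.

Since $\sum_aq(S_a)=q(S)$ and $\sum_aD(u[a-b])=D(u)$, the ratio $q(S)/D(u)$ never decreases within a leg. Hence $q(S)\ge\delta D(u)\ge\delta$. It follows that $|y_t^j|\le1$. A leg has at most $mn$ rounds, so $\eta|Y^j|\le1$.

The choice of $b$ ensures $q(R)\ge A^{-z(u)}\ge A^{-m}$. The update at the end of the leg, including normalization, multiplies each weight by at least $e^{-2}$. This completes the induction.

The first leg has at most $m$ uncertified rounds. If a leg ends at the leaf $u$, all members of $R$ have been followed in its last $z(u)$ rounds. So the next leg has at most $m-z(u)$ uncertified rounds, which is at most $|u|/n$ by (3). Summing over the completed legs proves the last claim. □

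**Lemma 11.** *Suppose some $i\in\mathcal E$ secures level $\hat v-\varepsilon$ after $m$ steps. For $Z>0$, put*

$$\rho=\hat v+\frac{1-\hat v}{n}+\varepsilon,\qquad G=m+mn+e^2A^mD\Big(Z+\frac{Kmn}{\varepsilon}\Big). \tag{4}$$

*With probability at least $1-e^{-8\varepsilon Z}$, the run satisfies $c_{1:t}\le\rho t+G$ for all $t$.*

**Proof.** Write $y_t^i=\beta_t(c_t-\hat v)$. The factor $\beta_t\in[0,1]$ is determined before $c_t$ is drawn. If it is positive, then $i$ has been followed for $m+1$ rounds, so the conditional mean of $c_t$ is at most $\hat v-\varepsilon$. Hoeffding's lemma gives

$$\mathbf E\big(e^{8\varepsilon y_t^i}\mid x_{<t},a_t\big)\le\exp(-8\varepsilon^2\beta_t+8\varepsilon^2\beta_t^2)\le1 .$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-8\varepsilon Z}$ we have $y^i_{1:t}\le Z$ for all $t$. Assume this event.

Fix $t$, and let sums over legs range over those completed by time $t$. The normalizing factors telescope, so

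$$\sum_{\text{legs}}\ln\sum_jq^je^{-\eta Y^j}\ge-K-\eta\sum_{\text{legs}}Y^i\ge-K-\eta Z.$$

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$, we obtain

$$\sum_{\text{legs}}\sum_jq^jY^j\le Z+\frac K\eta+\eta\sum_{\text{legs}}\sum_jq^j(Y^j)^2 . \tag{5}$$

In a certified round $\tau$,

$$\sum_jq^jy^j_\tau=\delta(c_\tau-\hat v)\qquad\text{and}\qquad\sum_jq^j(y_\tau^j)^2\le\frac{\delta^2}{q(S)}\le\delta .$$

By the Cauchy–Schwarz inequality, a leg ending at $u$ therefore has $\sum_jq^j(Y^j)^2\le mn|u|\delta$. Now divide (5) by $\delta$. The sum of $c_\tau-\hat v$ over the certified rounds of completed legs is at most $(Z+K/\eta)/\delta+\varepsilon t$.

The certified rounds of an unfinished leg add at most $mn$. By Lemma 10, the uncertified rounds add at most $(1-\hat v)(m+t/n)$. □

It remains to remove the knowledge of $m$, $v$, $k^i$ and $T$. For $\ell\ge1$, let *epoch $\ell$* consist of rounds $2^\ell,\dots,2^{\ell+1}-1$. The action in round 1 is arbitrary. In epoch $\ell$ we use

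$$K=2^{\ell/p},\qquad\mathcal E=\{i:k^i\le K\}. \tag{6}$$

If $\mathcal E$ is empty, the learner plays $0$. The epochs with $i\notin\mathcal E$ contain fewer than $2(k^i)^p$ rounds in total.

**Proof of Theorem 2.** In epoch $\ell$, put $\varepsilon=\ell^{-2}$, $Z=\ell^3$ and $B=2^\ell/\ell^5$. For each $m'\le\ell$, let $n(m')$ be the largest $n$ for which the quantity $G$ in (4), computed with $m'$, is at most $B$. Discard $m'$ if there is no such $n$.

A *guess* is a pair $(m',\hat v)$ with $\hat v\in\{\varepsilon,2\varepsilon,\dots,1\}$. There are at most $\ell^3$ guesses. Each has a rate $\rho$, given by (4) with $n=n(m')$.

The learner tries the guesses in order of nondecreasing rate. For each, it starts a new run of *Relay*. It abandons the run as soon as the cost of its first $t$ rounds exceeds $\rho t+B$. A guess with $\hat v=1$ is never abandoned, so a nonempty list is never exhausted. If the list is empty, the learner plays $0$. Every run of length $t$, abandoned or not, costs at most $\rho t+B+1$.

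Fix $\kappa'>\kappa$. By Lemma 6, the choice $n=\lceil(1-1/p)\ell\ln2/\kappa'\rceil$ satisfies $G\le B$ for the true $m$ and all large $\ell$. So $n(m)$ exists for large $\ell$, and

$$\frac1{n(m)}\le\Big(\frac{p\,\kappa}{p-1}+o(1)\Big)\frac1{\ell\ln2}. \tag{7}$$

Consider such an epoch, and suppose $i\in\mathcal E$ secures level $v$. If $v>1-\varepsilon$, the regret per round is below $\varepsilon$. Otherwise, let $\hat v$ be the least grid point with $\hat v\ge v+\varepsilon$. By Lemma 11, the guess $(m,\hat v)$ is abandoned with probability at most $e^{-8\ell}$. Its rate, and the rates of all earlier guesses, are at most $v+(1-v)/n(m)+3\varepsilon$. In both cases, the expected regret in the first $t$ rounds of the epoch is at most

$$\frac{(1-v)t}{n(m)}+3\varepsilon t+\ell^3(B+1)+2^\ell e^{-8\ell}=\frac{(1-v)t}{n(m)}+O\Big(\frac{2^\ell}{\ell^2}\Big). \tag{8}$$

Now sum up to time $T$. The epochs with $i\notin\mathcal E$ contribute at most $2(k^i)^p$. Those with $2^\ell<T/\ln^2T$ contribute at most $2T/\ln^2T$. In all remaining epochs, $\ell\ln2=(1+o(1))\ln T$, and the error terms in (8) add up to $O(T/\ln^2T)$. Together with (7), this proves the theorem. □

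**Proof of Theorem 4(i).** Use the same scheme with $p=2$ and only $m'=1$, but choose

$$n=\lceil2^{\ell/10}\rceil,\qquad\varepsilon=1/n,\qquad Z=n\ell,\qquad B=G.$$

There are $n$ guesses. Since $D=n+1$, we have $B=O(n^2\ell+n^3K)$. As in (8), if $i\in\mathcal E$, the expected regret in any initial part of the epoch is at most

$$4\cdot2^\ell/n+n(B+1)+2^\ell e^{-8\ell}=O(2^{9\ell/10}).$$

Summing over the epochs gives the claim. □

## 4. Hypothetical costs that vary in time

### 4.1. The upper bound

*Relay* compares each observed cost with a fixed level. Without such a level, we use blocks of fixed length.

**Proof of Theorem 3.** Use the epochs and classes (6). For large $\ell$, divide epoch $\ell$ into blocks of length

$$L=\Big\lfloor\log_A\frac{2^\ell}{K\ell^5}\Big\rfloor=\big(1-\tfrac1p+o(1)\big)\frac{\ell\ln2}{\ln A}.$$

Play arbitrarily in the finitely many epochs with $L<1$, and in the fewer than $L$ rounds left over at the end of an epoch.

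Start each epoch with the uniform distribution $q$ on $\mathcal E$. In each block, draw $I\sim q$ and follow it. Let $C$ be the cost of the block, and $S$ the set of experts followed throughout it. Set $\hat C^j=C/q(S)$ for $j\in S$, and $\hat C^j=0$ otherwise. Multiply each $q^j$ by $e^{-\eta\hat C^j}$ and normalize.

Condition on the past and on the environment's seeds for the block. Each expert $j$, if followed, would produce a definite action word $u^j$ and cost $C^j$. The set $S$ equals $\{j:u^j=u^I\}$, and there are at most $A^L$ such classes. Therefore

$$\mathbf E\hat C^i=C^i,\qquad\sum_jq^j\hat C^j=C,\qquad\mathbf E\sum_jq^j(\hat C^j)^2\le L^2A^L .$$

We argue as for (5), now using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Choose $\eta=\sqrt{2K/(2^\ell LA^L)}$. For $i\in\mathcal E$ and any initial sequence of blocks,

$$\mathbf E\sum_{\text{blocks}}(C-C^i)\le\frac K\eta+\frac\eta2\,2^\ell LA^L=\sqrt{2K2^\ell LA^L}=O(2^\ell/\ell^2).$$

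By Definition 5, $\mathbf EC^i\le m+\sum_{t\in\text{block}}h_t^i$. An incomplete block adds at most $L$ to the regret. So the expected regret in the first $t$ rounds of the epoch is at most $mt/L+O(2^\ell/\ell^2)$. Sum over the epochs as in the proof of Theorem 2. □

### 4.2. Two actions and one step of recovery

For $A=2$ and $m=1$, the locks of Section 2 have too few codes. The reason is that whenever the set of followed experts splits, one part shares its action with at least half of all experts. The learner can then join these at no cost. We make this move costly by giving every expert a payment that falls due either early or late. A learner that has paid early and then joins other experts risks paying again.

**Proof of Theorem 4(ii).** Let $L=\lceil\log_2T\rceil$ and $g=2/3$. Before each round, the environment shows a string of $2^L$ bits, indexed by $j\in\{0,1\}^L$. Expert $j$ advises bit $j$ of this string, so the environment controls the advice. These experts have complexity at most $\ln T+O(\ln\ln T)$. We construct a distribution over deterministic environments, with a uniformly random reference expert $j^*$.

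*The environment.* Time is divided into episodes. Each has $L$ stages of three rounds, followed by one final round. For each episode, draw in advance independent fair bits $\xi_1,\dots,\xi_L$, and a further independent fair bit $\sigma(y)$ for every binary word $y$ of length less than $L$. The *type* of expert $j$ in stage $l$ is

$$b(j)=j_l\oplus\sigma(j_1\dots j_{l-1}).$$

The environment maintains a set $S$. Each episode starts *intact*, with $S=\{0,1\}^L$. In a stage, let $S^0$ and $S^1$ be the members of $S$ of the two types. The advice is as follows.

1. In the first round, members of $S$ advise their type, and all others advise $0$. Let $\beta$ be the action played.
2. In the second round, members of $S^\beta$ advise $1$. If $\beta=1$, all others advise $0$. If $\beta=0$, members of $S^1$ advise $0$, and each $j\notin S$ advises $b(j)\oplus\xi_l$.
3. In the third round, members of $S^\beta$ advise $1$, and all others advise $0$.

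The costs are given by the following table, where $*$ denotes either action.

| Actions | Round 1 | Round 2 | Round 3 | Total minus $g$ |
|---|---|---|---|---|
| $111$ | $0$ | $0$ | $g$ | $0$ |
| $110$ | $0$ | $0$ | $1$ | $1/3$ |
| $10*$ | $0$ | $1$ | $0$ | $1/3$ |
| $011$ | $g$ | $0$ | $0$ | $0$ |
| $010$ | $g$ | $0$ | $g(1-\xi_l)$ | $g(1-\xi_l)$ |
| $00*$ | $g$ | $0$ | $g\xi_l$ | $g\xi_l$ |

If the episode is intact and the actions are $111$ or $011$, then $S$ is replaced by $S^\beta$. Otherwise the episode is *broken* from now on, and $S$ is reset to $\{0,1\}^L$. In the final round everyone advises $0$. Both actions then cost $0$ if $j^*\in S$, and $1$ otherwise.

At the start of each stage and of the final round, $S$ contains every $j$ that was followed in the preceding round. After $l$ intact stages, $S$ consists of all $j$ with one particular prefix of length $l$. So an episode that stays intact ends with a single expert in $S$. We say that it *tests* this expert.

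*Hypothetical costs.* We claim that in the three rounds of a stage, an expert $j$ of type $b$ has hypothetical costs at most $g(1-b)$, $0$ and $gb$.

- If $j$ is followed in round 1 and in the round before, then $j\in S$. The action is $b$, and the cost is $g(1-b)$. This also holds in the first round of the game.
- Round 2 is costly only after the actions $10$, and no expert advises this pair.
- Suppose $j$ is followed in rounds 2 and 3. After $111$ we have $b=1$. The case $110$ is impossible. After $010$ we have $j\notin S$ and $b=1-\xi_l$. After $00*$ we have $b=1$ or $b=\xi_l$. In the remaining cases round 3 is free. So its cost is always at most $gb$.

In the final round, $j^*$ has hypothetical cost $0$, since it belongs to $S$ if it was followed in the preceding round. Thus its hypothetical cost per episode is at most $gL$. Call the learner's cost in an episode minus $gL$ the *excess*. By the table, the excess is never negative.

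*A reference game.* Consider the variant in which the final round of every intact episode costs $1$. This game does not involve $j^*$. We show that each of its episodes has expected excess at least $1/3$.

An episode that stays intact has excess $1$. One that is first broken by $110$ or $10*$ has excess at least $1/3$.

For the other cases, suppose stage $l$ starts intact, with $S$ given by the prefix $y$. Given the past and the learner's actions, everything it sees in this stage before its third action is determined by $\sigma(y)$ and the bits $\sigma(y')\oplus\xi_l$, where $y'\ne y$ and $|y'|=l-1$. These bits and the past are jointly independent of $\xi_l$. Hence, given that the episode is first broken in stage $l$ by $010$, or by $00*$, the bit $\xi_l$ is still fair. The conditional expected excess is at least $g/2=1/3$.

*Comparison.* There are $J=\lfloor T/(3L+1)\rfloor$ complete episodes. Run the true game and the reference game with the same randomness. They coincide on these episodes unless the reference game tests $j^*$. Conditional on the whole reference game, this has probability at most $J/2^L\le1/(3L+1)$. Since excesses are nonnegative, their expected sum in the true game is at least

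$$\Big(1-\frac1{3L+1}\Big)\frac J3=\Big(\frac{\ln2}9-o(1)\Big)\frac T{\ln T}.$$

In the last, incomplete episode, each complete stage contributes nonnegative regret, and an incomplete stage contributes at least $-g$. So some choice of $j^*$ and of the hidden bits gives a deterministic environment with the stated regret. □

## References

[1] R. Arora, O. Dekel, A. Tewari, Online bandit learning against an adaptive adversary: From regret to policy regret, in: Proc. ICML, 2012. arXiv:1206.6400.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM Journal on Computing 32 (1) (2002) 48–77.

[3] O. Dekel, J. Ding, T. Koren, Y. Peres, Bandits with switching costs: $T^{2/3}$ regret, in: Proc. STOC, 2014.

[4] D.P. de Farias, N. Megiddo, Combining expert advice in reactive environments, Journal of the ACM 53 (5) (2006) 762–799.

[5] U. Feige, T. Koren, M. Tennenholtz, Chasing ghosts: Competing with stateful policies, in: Proc. FOCS, 2014. arXiv:1407.7635.

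[6] Y. Freund, R.E. Schapire, Y. Singer, M.K. Warmuth, Using and combining predictors that specialize, in: Proc. STOC, 1997.

[7] C. Gan, Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret, 2026. arXiv:2611.29438.

[8] M. Hutter, J. Poland, Adaptive online prediction by following the perturbed leader, Journal of Machine Learning Research 6 (2005) 639–660.

[9] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro, When is agnostic reinforcement learning statistically tractable?, in: Proc. NeurIPS, 2023. arXiv:2310.06113.

[10] W.H. Kautz, Fibonacci codes for synchronization control, IEEE Transactions on Information Theory 11 (1965) 284–292.

[11] M. Kearns, Y. Mansour, A.Y. Ng, Approximate planning in large POMDPs via reusable trajectories, in: Proc. NIPS, 1999.

[12] A. Krishnamurthy, A. Agarwal, J. Langford, PAC reinforcement learning with rich observations, in: Proc. NIPS, 2016.

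[13] N. Littlestone, M.K. Warmuth, The weighted majority algorithm, Information and Computation 108 (1994) 212–261.

[14] J. Poland, Nonstochastic bandits: Countable decision set, unbounded costs and reactive environments, Theoretical Computer Science 397 (2008) 77–93.

[15] J. Poland, M. Hutter, Defensive universal learning with experts, in: Proc. ALT, 2005, pp. 356–370.
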